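# Which Novelty Detectors Have a Finite Feature Space?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which families of novelty detectors can be reproduced exactly by hyperplanes in a feature space of bounded dimension. The feature map is arbitrary: it may be discontinuous and may depend on the dataset. For affine-invariant families with piecewise analytic boundaries we give a complete answer in every input dimension $d\ge2$. First we show that finitely many hyperplanes, combined by any rule, suffice if and only if the boundaries are piecewise algebraic of bounded degree. Next we show that for $d\ge 3$ a single hyperplane suffices if and only if polynomial features already suffice. In the plane there is exactly one further possibility, a sign change across a polygonal region. Finally we show that a radial kernel admits an exact fixed-size representation if and only if it is algebraic. For the Gaussian kernel this already fails with two support vectors in the plane. The main tool is a Ramsey-type theorem which turns arbitrary features into features that are polynomial in all variables but one.**

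***Index Terms*—Novelty detection, One-Class SVM, feature maps, sign-rank, semi-algebraic relations.**

## I. Introduction

A novelty detector describes the region where normal data live and rejects everything outside it. The One-Class SVM [2] describes this region by one hyperplane in a feature space. The Supervised Novelty Detection (SND) method of Jumutc and Suykens [1] uses one hyperplane per class and accepts a point if some class does. Their examples suggest that several hyperplanes capture supports which one hyperplane misses. For large datasets they also replace the Gaussian kernel by an explicit finite-dimensional feature map, the Fixed-Size approach.

Both steps raise questions which experiments with particular kernels cannot settle. Could a better feature map make one hyperplane enough? Which supports can several hyperplanes describe? Can a feature map of fixed size replace the Gaussian kernel without changing any decision?

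The difficulty is that a feature map need not respect the geometry of the input space. We show that it can be forced to do so. After a suitable shear of the input and a local averaging, any $r$ features become polynomials in all coordinates but one, of a degree that depends only on $r$ and the input dimension. The decisions of the hyperplanes are unchanged. This leads to necessary and sufficient conditions in both the one-class and the multi-class setting.

Section II states the results and compares them with earlier work. Section III proves the reduction to polynomial features. Section IV treats the multi-class case and the Fixed-Size approach, and Section V treats the one-class case. Section VI gives examples and Section VII concludes.

## II. Problem statement and related work

### A. Problem statement

A *detector* on an open set $\mathcal X\subseteq\mathbb R^d$ is a continuous function $f:\mathcal X\to\mathbb R$. It accepts $x$ if $f(x)>0$ and rejects $x$ if $f(x)<0$.

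A family $\mathcal F$ of detectors is *$(r,t)$-representable* if every finite $X\subset\mathcal X$ has a feature map $\Phi:X\to\mathbb R^r$ with the following property. For each $f\in\mathcal F$ there are affine functions $L_1,\dots,L_t$ on $\mathbb R^r$ and a rule $\Gamma:\{0,1\}^t\to\{-1,1\}$ such that

$$\operatorname{sign}f(x)=\Gamma\big([L_1(\Phi(x))>0],\dots,[L_t(\Phi(x))>0]\big)\tag{1}$$

for all $x\in X$ with $f(x)\neq0$. We call $\mathcal F$ *representable* if this holds for some $r$ and $t$. The case $t=1$ is the One-Class SVM with the best possible features, and the least $r$ is then the sign-rank [3] up to an additive constant. The acceptance rule of SND is the case where $\Gamma$ is a disjunction.

A family on $\mathbb R^d$ is *affine-invariant* if it is closed under composition with invertible affine maps. It is *tame* if there is an $N$ with the following property. For each $f\in\mathcal F$, after removing a closed set $E_f$ of zero $(d-1)$-dimensional Hausdorff measure, the zero set of $f$ is a real-analytic hypersurface with at most $N$ connected components. A component across which $f$ changes sign is a *wall* of $f$.

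Tameness is a mild condition. By analytic cell decomposition [16], it holds for every family given by a fixed formula built from arithmetic operations, $\max$, $\exp$ and $\log$, provided the zero sets have empty interior.

*Theorem 1 (multi-class case):* Let $d\ge2$ and let $\mathcal F$ be a tame affine-invariant family on $\mathbb R^d$. Then $\mathcal F$ is representable if and only if there is a $\Delta$ such that every wall of every $f\in\mathcal F$ lies in an algebraic hypersurface of degree at most $\Delta$.

*Theorem 2 (one-class case):* Let $\mathcal F$ be as in Theorem 1. Then $\mathcal F$ is $(r,1)$-representable for some $r$ if and only if there is a $\Delta$ such that each $f\in\mathcal F$ has a nonzero polynomial $p$ of degree at most $\Delta$ satisfying:

- for $d\ge3$: $\;pf\ge0$ on $\mathbb R^d$;
- for $d=2$: on each cell of some arrangement of at most $\Delta$ lines, $pf\ge0$ throughout or $pf\le 0$ throughout.

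The method also applies to kernel machines, which are not affine-invariant. Let $\kappa$ be continuous on $[0,\infty)$ and analytic with $\kappa'<0$ on $(0,\infty)$. Let $\mathcal K_n$ be the family of all detectors

$$f(x)=\sum_{i=1}^n\alpha_i\,\kappa\big(\|x-x_i\|^2/\sigma^2\big)-\rho,\qquad \alpha_i\ge0,\ \sigma>0.\tag{2}$$

*Theorem 3 (Fixed-Size approach):* For $d\ge2$ and $n\ge2$, the family $\mathcal K_n$ is representable if and only if $\kappa$ is an algebraic function. For the Gaussian kernel it is not representable even when $\sigma$ is fixed.

### B. Difference with other lower bounds

Counting shows that most families of bounded VC dimension have large sign-rank [4], [5], and Forster's spectral method [6] gives explicit examples. The classical methods do not reach families given by a fixed formula in a fixed dimension. Such families have few sign matrices, and their matrices have large constant submatrices [13], [14]. Hatami *et al.* [11] studied this barrier and asked whether bounded sign-rank is preserved by intersection; see also [12]. A negative answer is one special case of Theorem 2.

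The closest earlier results concern intersections of two half-spaces. Minsky and Papert [7] and Sherstov [8] proved lower bounds for polynomial features. Bun, Mande and Thaler [9] proved a quasi-polynomial bound for arbitrary features as the dimension grows. Bun and Juvekar [10] recently showed that unbounded-error communication is not closed under intersection. These results concern particular semi-algebraic families and a single hyperplane. Ours are characterizations, and Theorems 1 and 3 allow any fixed number of hyperplanes. We know of no earlier family given by a fixed formula that was shown not to be representable.

Several ingredients are classical. The finite-difference argument in Lemma 2 goes back to Fréchet [19]. The parity of a polynomial's order of vanishing is a standard obstruction in real algebraic geometry [20]. Ramsey theory was used to regularize arbitrary real parameters by Bukh and Matoušek [15]. Our planar construction selects among polynomials by widely separated weights, in the spirit of [11], [12].

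## III. Reduction to polynomial features

### A. Notation

In this section a point is a pair $(x,y)\in\mathbb R\times\mathbb R^s$. The points with a given abscissa $x$ form a *fibre*. We write $B(p,\eta)$ for the open ball of radius $\eta$ about $p$.

A *line* is a pair $\ell=(m,c)\in\mathcal L=\mathbb Q^s\times\mathbb Q^s$, and its height at $x$ is $\pi_x\ell=xm+c$. For a line $\ell$ and a positive integer $\delta$, the *frame* $(\ell,\delta)$ is the map

$$(x,y)\mapsto(x,\ \pi_x\ell+\delta y).\tag{3}$$

Frames compose by $(\ell,\delta)\circ(\ell',\delta')=(\ell+\delta\ell',\delta\delta')$. Let $I$ be an open interval. A family on $I\times\mathbb R^s$ is *frame-closed* if, with each $f$, it contains a positive multiple of $f\circ g^{-1}$ for every frame $g$.

For a finite $S\subset\mathbb Q$, an *$S$-sum* is a function on $\mathcal L$ of the form $\sum_{x\in S}u_x(\pi_x\ell)$. The functions $u_x:\mathbb Q^s\to\mathbb R$ are arbitrary.

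### B. Illustrative example

Take $s=1$ and the feature $e^y$, which is not polynomial on any fibre. A steep shear maps small balls around $(0,1),\dots,(0,k)$ to long parallel slivers, all of which cross one horizontal line. If we represent each ball by a point of its sliver on that line, the feature becomes constant.

To repeat this for a second feature without spoiling the first, we will average over nearby fibres in two different ways. The two averages agree on the features already treated. We then need a polynomial lying between their values on the new feature. The next subsection provides it.

### C. A polynomial between two sums

We first recall a Ramsey theorem. Let $\Sigma$ be a finite alphabet. A *$k$-dimensional subspace* of $\Sigma^N$ is given by a word of length $N$ in letters and $k$ variables, each of which occurs. Substituting letters for the variables identifies it with $\Sigma^k$. For $k=1$ we speak of a *variable word*.

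*Lemma 1 (Hales and Jewett [17]; Graham and Rothschild [18]):* Fix $\Sigma$, $k$ and a number of colours, and let $N$ be large enough. Every colouring of the points of $\Sigma^N$ is constant on some $k$-dimensional subspace. Every colouring of the variable words of $\Sigma^N$ is constant on the variable words of some $k$-dimensional subspace.

*Lemma 2:* Let $S,T\subset\mathbb Q$ be finite, nonempty and disjoint, let $n=|S|+|T|$, and let $A\subset\mathcal L$ be finite. There is a finite set $H$ of frames with the following property. For every $S$-sum $U$ and every $T$-sum $V$ there are $(\ell,\delta)\in H$ and a polynomial $q$ on $\mathcal L$ of degree at most $n-2$ such that $q(a)$ lies between $U(\ell+\delta a)$ and $V(\ell+\delta a)$ for all $a\in A$.

*Proof:* Write $e=U-V$, and let $u_x$ ($x\in S\cup T$) be the summands. For a function on $A$, let $\operatorname{dev}$ be its uniform distance from the polynomials of degree at most $n-2$. Put

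$$\operatorname{dev}_x(\ell,\delta)=\operatorname{dev}\big(a\mapsto u_x(\pi_x\ell+\delta\pi_xa)\big).$$

This quantity depends on $\ell$ only through $\pi_x\ell$.

*Step 1: finite differences.* There are a finite set $B\supseteq A$ of lines and a positive integer $C_0$, depending only on $S,T,A$, such that for all $x,\ell,\delta$

$$\operatorname{dev}_x(\ell,\delta)\le C_0\Big(\max_{b\in B}e(\ell+\delta b)-\min_{b\in B}e(\ell+\delta b)\Big).\tag{4}$$

Since the summands are arbitrary, it suffices to prove this for $(\ell,\delta)=(0,1)$. For $x'\ne x$ and $v\in\mathbb Q^s$ there is a line with height $v$ at $x$ and height $0$ at $x'$. Taking the difference of $e$ along this element of $\mathcal L$ removes the summand $u_{x'}$ and takes the difference of $u_x$ with step $v$. Do this once for each $x'\ne x$. Every $(n-1)$-fold difference of $u_x$ is thereby written as a fixed signed sum of values of $e$, with coefficients summing to zero.

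The set $\pi_x(A)$ lies in a box of a rational grid. On that box Newton's interpolation formula writes $u_x$ as a polynomial of degree at most $n-2$ plus a fixed combination of $(n-1)$-fold differences. Only finitely many values of $e$ are involved, and Eq.(4) follows.

*Step 2: a homogeneous subspace.* Put $C=2nC_0$. Let $\Sigma\supseteq B$ be a finite set which contains, for all $x\in S$, $x'\in T$ and $b,b'\in B$, the line with height $\pi_xb$ at $x$ and height $\pi_{x'}b'$ at $x'$. Choose $k$ so that every colouring of the points of $B^k$ with $|B|^2C^5$ colours is constant on a one-dimensional subspace. Let $N$ be large enough for the two applications of Lemma 1 below.

Map a word in $\Sigma^N$ to the sum of its letters, and regard $e$ as a function on words. A variable word gives a frame $(\ell,\delta)$, where $\ell$ is the sum of its fixed letters and $\delta$ is the number of occurrences of the variable. Let $H$ be the set of these frames, and suppose that none has the required property.

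By Lemma 1, after exchanging the roles of $U$ and $V$ if necessary, $e\ge0$ on a subspace of large dimension. Take a variable word of this subspace, with frame $(\ell,\delta)$. Let $a^*\in A$ minimize $e(\ell+\delta a)$, and let $\mu$ be the minimum.

If $\mu\ge2\operatorname{dev}(V(\ell+\delta\,\cdot))$, then the best approximation to $V(\ell+\delta\,\cdot)$, raised by its error, lies between $V$ and $U$. This is excluded, and so is the analogous inequality for $U$. Since $\operatorname{dev}$ is subadditive, there are $x\in S$ and $x'\in T$ with

$$e(\ell+\delta a^*)<2n\operatorname{dev}_x(\ell,\delta),\qquad e(\ell+\delta a^*)<2n\operatorname{dev}_{x'}(\ell,\delta).\tag{5}$$

Colour the variable word by $(a^*,x,x')$. By Lemma 1 this colour is constant on a subspace of dimension $k+4$, which we identify with $\Sigma^{k+4}$. A word $w\in\Sigma^{k+4}$ stands for the line $\ell_0+\sum_j\delta_jw_j$, with fixed $\ell_0$ and fixed positive integers $\delta_j$.

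*Step 3: moving large values.* Write $w[j\to b]$ for $w$ with its $j$-th letter replaced by $b$. Suppose that $w_j=a^*$ and that $\pi_xw'_i=\pi_xw_i$ for all $i\ne j$. The variable words obtained by freeing position $j$ in $w$ and in $w'$ have the same $\operatorname{dev}_x$. By Eq.(5), Eq.(4) and $e\ge0$,

$$e(w)<C\,e(w'[j\to b])\quad\text{for some }b\in B.\tag{6}$$

The same holds with $x'$ in place of $x$.

Now let $w,w''\in B^{k+4}$ both have the letter $a^*$ in two positions $i$ and $j$. By the choice of $\Sigma$ there is a word $w'$ which agrees letterwise with $w$ under $\pi_x$ and with $w''$ under $\pi_{x'}$. It also has $a^*$ in positions $i$ and $j$. Applying Eq.(6) in position $i$ with $x$, and then in position $j$ with $x'$, gives

$$e(w)<C^2\,e(w''[i\to b][j\to b'])\quad\text{for some }b,b'\in B.\tag{7}$$

*Step 4: the contradiction.* Let $M$ be the maximum of $e$ on $\{a^*\}^2\times B^{k+2}$, and let $v\in B^k$. Starting from a maximizer, apply Eq.(7) in positions $1,2$ and then in positions $3,4$, each time with $w''=(a^*,a^*,a^*,a^*,v)$. This gives letters $b_1,\dots,b_4\in B$ with

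$$M<C^2e(b_1,b_2,a^*,a^*,v)<C^4e(a^*,a^*,b_3,b_4,v)\le C^4M.$$

In particular $M>0$. Split $[0,M]$ into $C^5$ equal intervals. Colour $v$ by $(b_3,b_4)$ and by the interval containing $e(a^*,a^*,b_3,b_4,v)$. By the choice of $k$ there is a variable word $v(\cdot)$ such that all $v(b)$ with $b\in B$ have the same colour. Applying Eq.(5) and Eq.(4) to the variable word $(a^*,a^*,b_3,b_4,v(\cdot))$ yields

$$M/C^4<e(a^*,a^*,b_3,b_4,v(a^*))<C\cdot M/C^5,$$

which is impossible. ■

*Lemma 3:* Lemma 2 holds simultaneously for any finite list of pairs $(S_i,T_i)$. That is, there is a finite $H$ such that, for all choices of the sums $U_i,V_i$, one frame of $H$ works for every $i$.

*Proof:* We use induction on the length of the list. Let $H'$ work for all pairs but the last. Apply Lemma 2 to the last pair and the set $\bigcup_{(\ell',\delta')\in H'}(\ell'+\delta'A)$. This gives a frame $(\ell,\delta)$ from a finite set. The functions $U_i(\ell+\delta\,\cdot)$ and $V_i(\ell+\delta\,\cdot)$ are again $S_i$-sums and $T_i$-sums, so some $(\ell',\delta')\in H'$ works for them on the other pairs. The composed frame works for the whole list. ■

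### D. The selection theorem

*Theorem 4:* For all $r\ge 0$ and $s\ge1$ there is a degree $D=D(r,s)$ with the following property. Let $\Omega\subset\mathbb Q^{1+s}$ be finite, let $\eta>0$ and let $\nu\ge1$. There are a finite set $P\subset\mathbb Q^{1+s}$ and a finite set $G$ of frames such that, for every $\Phi:P\to\mathbb R^r$ and all colourings $\chi_g:P\to\{1,\dots,\nu\}$ ($g\in G$), there are $g\in G$ and $z:\Omega\to\mathbb R^r$ satisfying:

1. on each fibre of $\Omega$, the map $z$ agrees with a polynomial map in $y$ of degree at most $D$;
2. for each $p\in\Omega$ we have $z(p)\in\operatorname{conv}\Phi(P_p)$, for some nonempty set $P_p\subseteq P\cap g(B(p,\eta))$ on which $\chi_g$ is constant.

*Proof:* We use induction on $r$. For $r=0$ take $D=0$, $P=\Omega$ and the identity frame. Assume the claim for $r$, with degree $D$. We may assume $\Omega=X\times Y$. Let $n-2$ be the dimension of the space of polynomial maps $\mathcal L\to\mathbb R^r$ of degree at most $D$. We prove the claim for $r+1$ with degree $\max(D,n-2)$.

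*Choice of the sets.* For each $x\in X$ choose a set $W_x$ of $n\nu^{|Y|}$ rationals within $\eta/2$ of $x$. Apply Lemma 3 to $A=\{0\}\times Y$ and the list of all partitions $W=S\sqcup T$ into nonempty parts, over all $n$-element subsets $W$ of the sets $W_x$. Let $H$ be the resulting set of frames, and put

$$\Omega'=\{h(\xi,y):h\in H,\ \xi\in\textstyle\bigcup_xW_x,\ y\in Y\}.$$

Choose $\eta'>0$ so that $B(h(p),\eta')\subseteq h(B(p,\eta/2))$ for all $h\in H$ and all $p$. The induction hypothesis for $\Omega'$, $\eta'$ and $\nu^{|H|}$ colours gives $P$ and $G'$. Put $G=\{g'\circ h:g'\in G',\ h\in H\}$.

*The first $r$ features.* Let $\Phi:P\to\mathbb R^{r+1}$ and the colourings be given. Apply the hypothesis to the first $r$ coordinates of $\Phi$, using for $g'$ the product colouring $(\chi_{g'\circ h})_{h\in H}$. We obtain $g'$, polynomial maps $z'_\xi$ and sets $P'_p$ for $p\in\Omega'$. Using the same convex weights on the last coordinate gives numbers $u_\xi(y)$ with

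$$(z'_\xi(y),u_\xi(y))\in\operatorname{conv}\Phi(P'_{(\xi,y)}),\qquad(\xi,y)\in\Omega'.\tag{8}$$

Set $u_\xi(y)=0$ outside $\Omega'$.

*The last feature.* For each $W$ in our list, apply Radon's theorem to the $n$ polynomial maps $z'_\xi\circ\pi_\xi$, $\xi\in W$. It gives a partition $W=S\sqcup T$ and weights $\lambda_\xi\ge0$, summing to one on each part, such that

$$Z_W:=\sum_{\xi\in S}\lambda_\xi\,z'_\xi\circ\pi_\xi=\sum_{\xi\in T}\lambda_\xi\,z'_\xi\circ\pi_\xi .$$

Put $U_W=\sum_{\xi\in S}\lambda_\xi u_\xi\circ\pi_\xi$ and $V_W=\sum_{\xi\in T}\lambda_\xi u_\xi\circ\pi_\xi$. Assign zero sums to the other partitions. By the choice of $H$, one frame $h=(\ell,\delta)\in H$ gives a polynomial $q_W$ between $U_W$ and $V_W$ for every $W$. Let $g=g'\circ h$.

Fix $x\in X$. Each set $P'_{h(\xi,y)}$ has a single $\chi_g$-colour. By the pigeonhole principle there is an $n$-element set $W\subseteq W_x$ such that, for each $y\in Y$, this colour is the same for all $\xi\in W$. Define

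$$P_{(x,y)}=\bigcup_{\xi\in W}P'_{h(\xi,y)},\qquad z(x,y)=\big(Z_W(\ell_y),\,q_W(0,y)\big),$$

where $\ell_y=\ell+\delta(0,y)$. The set $P_{(x,y)}$ is monochromatic and lies in $g(B((x,y),\eta))$. Since $h(\xi,y)=(\xi,\pi_\xi\ell_y)$, Eq.(8) shows that $\operatorname{conv}\Phi(P_{(x,y)})$ contains both $(Z_W(\ell_y),U_W(\ell_y))$ and $(Z_W(\ell_y),V_W(\ell_y))$. The point $z(x,y)$ lies on the segment joining them, and it is polynomial in $y$ of the stated degree. ■

*Corollary 1:* Let $\mathcal F$ be a frame-closed $(r,t)$-representable family on $I\times\mathbb R^s$. Let $f_1,\dots,f_n\in\mathcal F$ and let $\Omega\subset I\times\mathbb R^s$ be a finite set of rational points. Then Eq.(1) can be satisfied on $\Omega$, for all the $f_j$, by a feature map $z:\Omega\to\mathbb R^r$ which is polynomial of degree at most $D(r,s)$ on each fibre.

*Proof:* Choose $\eta$ so that, for $p\in\Omega$, the ball $B(p,\eta)$ lies in the domain and $f_j$ has constant sign on it whenever $f_j(p)\ne0$. Take $P$ and $G$ from Theorem 4 with $\nu=2^{nt}$. Points of $P$ outside the domain are never used and may be discarded. Let $\Phi$ represent $\mathcal F$ on $P$.

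For each $g\in G$ fix tests and rules for the detectors $f_j\circ g^{-1}$, and let $\chi_g$ record the $nt$ outcomes. Each outcome defines a convex subset of $\mathbb R^r$. For the frame given by Theorem 4, the vector $z(p)$ therefore has the same outcomes as the points of $P_p$. If $f_j(p)\neq 0$, then $f_j\circ g^{-1}$ has the sign of $f_j(p)$ on those points. ■

## IV. Multi-class case

### A. Planar boundaries

Corollary 1 leaves the dependence on $x$ arbitrary. We control it by counting parameters, using the following independence statement.

*Lemma 4:* Let $h$ be analytic on an open interval $J$, and let $I$ be a bounded open interval. Suppose that the functions $u^ih(u)^k$, with $0\le i<K^{n-1}$ and $0\le k<K$, are linearly independent. Then there are $a_j,b_j$ with $a_j\bar I+b_j\subset J$ such that the functions

$$\prod_{j=1}^nh(a_jx+b_j)^{k_j},\qquad0\le k_j<K,$$

are linearly independent on $I$.

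*Proof:* We show by induction on $m\le n$ that the first $m$ pairs can be chosen so that the $K^n$ functions

$$x^i\prod_{j\le m}h(a_jx+b_j)^{k_j},\qquad 0\le i<K^{n-m},\ 0\le k_j<K,\tag{9}$$

are independent. This is clear for $m=0$.

Let $m<n$, and let $\mathcal W$ be the span of the functions $u^ih(u)^k$ with $i<K^{n-m-1}$ and $k<K$. It has dimension $M=K^{n-m}$. The Wronskian of a basis is nonzero at some $b\in J$. Hence $\mathcal W$ has a basis $e_0,\dots,e_{M-1}$ with $e_i(u)=(u-b)^i+O((u-b)^M)$, and

$$\varepsilon^{-i}e_i(\varepsilon x+b)\to x^i\quad\text{uniformly on }I\text{ as }\varepsilon\to0 .$$

Linear independence is an open condition. For small $\varepsilon>0$ the functions in Eq.(9) therefore remain independent when $x^i$ is replaced by $\varepsilon^{-i}e_i(\varepsilon x+b)$. The new functions span the same space as the $K^n$ functions of Eq.(9) for $m+1$, with $(a_{m+1},b_{m+1})=(\varepsilon,b)$. ■

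*Proposition 1:* Let $\mathcal F$ be a frame-closed $(r,t)$-representable family on $I\times\mathbb R$, with $I$ bounded. Let $h$ be analytic on $J$, and let $\Theta$ be a nonempty open set of pairs $(a,b)$ with $a\bar I+b\subset J$. Suppose that for each $(a,b)\in\Theta$ some $f\in\mathcal F$ has, on every fibre, opposite nonzero signs just above and just below $y=h(ax+b)$. Then $h$ is algebraic, of degree bounded in terms of $r$ and $t$.

*Proof:* Let $D=D(r,1)$ and $n=r(D+1)+t(r+1)+1$. Consider polynomial maps $z_1,\dots,z_n:\mathbb R\to\mathbb R^r$ of degree at most $D$ and affine functions $L_{jl}$ with $j\le n$ and $l\le t$. Together they have $n(n-1)$ parameters.

Let $\mathcal S$ be the set of $n\times n$ matrices $(v_{ij})$ such that, for some choice of the parameters, each $v_{ij}$ is a root of a nonzero polynomial among $L_{j1}\circ z_i,\dots,L_{jt}\circ z_i$. Each choice yields finitely many matrices. So $\mathcal S$ is semi-algebraic of dimension less than $n^2$, and some nonzero polynomial $\Psi$ vanishes on it [20]. This polynomial depends only on $r$ and $t$. Let $K$ exceed its degree.

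Take rational $x_1,\dots,x_n\in I$ and pairs $(a_j,b_j)\in\Theta$, with detectors $f_j$. Apply Corollary 1 to rational points just above and just below each point $(x_i,h(a_jx_i+b_j))$. Since $f_j$ changes sign, one of its tests has different outcomes at the two points. That test is a nonzero polynomial in $y$ with a root between them. Hence the matrix $(h(a_jx_i+b_j))$ lies in the closure of $\mathcal S$, and

$$\Psi\big((h(a_jx_i+b_j))_{i,j}\big)=0.\tag{10}$$

By continuity this holds for all $x_i\in I$. The set of pairs with $a\bar I+b\subset J$ is open and convex, so by analytic continuation Eq.(10) holds for all such pairs.

Suppose the hypothesis of Lemma 4 held, and take the pairs it provides. In each row, the monomials with exponents below $K$ would be independent functions of $x_i$. Their products over the rows would be independent functions on $I^n$, contradicting Eq.(10). Hence $h$ satisfies a nonzero polynomial equation of degree at most $K^{n-1}+K$. ■

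### B. Analysis in any dimension

We recall two classical results.

*Lemma 5 (Bochner and Martin [21, Ch. IX]; Bertini, see [22]):*

1. A holomorphic function on a polydisc which is algebraic in each variable separately is algebraic.
2. If $q$ is irreducible in $\mathbb C[x_1,\dots,x_d]$ with $d\ge3$, then its restriction to a Zariski-generic affine plane is irreducible and has the same degree.

We also use three elementary facts.

*Remark 1:* If an irreducible real polynomial $q$ vanishes on a piece of real hypersurface, then it has a real zero with nonzero gradient, since its singular zeros have dimension at most $d-2$. It is then irreducible over $\mathbb C$, since a product of two conjugate factors is singular at every real zero.

*Remark 2:* A closed set $E$ of zero $(d-1)$-dimensional measure does not disconnect a connected open set $O$. Suppose that in $O\setminus E$ the zeros of a continuous function form a hypersurface across which the function does not change sign. Its sign then extends to a locally constant function on $O\setminus E$, so it cannot take both signs on $O$.

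*Remark 3:* A family has finitely many sign patterns on a finite set $X$, so only finitely many detectors matter in Eq.(1). Before computing features we may move the points of $X$ slightly. This preserves all nonzero signs of these detectors and lets us avoid any given finite collection of algebraic hypersurfaces.

*Proof of Theorem 1:* Let $\mathcal F$ be $(r,t)$-representable, and let $M$ be a wall of $f\in\mathcal F$. Consider an affine plane which meets $M$ transversally at some point; for $d=2$ this is the whole space. Near that point the section is an analytic arc, which in suitable affine coordinates is a graph $y=h(u)$ over an interval $J$.

The restrictions of the members of $\mathcal F$ to this plane form an $(r,t)$-representable affine-invariant family. It contains $f(ax+b,y)$ for all $a>0$ and all $b$. By Proposition 1 the arc is algebraic, of degree at most some $\Delta=\Delta(r,t)$. For $d=2$ this proves necessity, since $M$ is connected and analytic.

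For $d\ge3$, write a piece of $M$ as the graph of an analytic function $h(u_1,\dots,u_{d-1})$. By the above, $h$ is algebraic of degree at most $\Delta$ in each $u_j$ when the other variables are fixed. Equivalently, the Wronskian in $u_j$ of the monomials $u_j^ih^k$ with $i+k\le\Delta$ vanishes. This identity extends to a complex polydisc, so $h$ is algebraic by Lemma 5. Hence $M$ lies in the zero set of an irreducible polynomial $q$.

By Remark 1 and Lemma 5, some real plane meets $M$ transversally and carries an irreducible restriction of $q$ of full degree. The section lies on a curve of degree at most $\Delta$, so $\deg q\le\Delta$.

Conversely, suppose that the walls have degree at most $\Delta$. All walls of $f$ lie in the zero set of a nonzero polynomial $Q$ of degree at most $N\Delta$. By Remark 2, $f$ does not take both signs on any component of $\{Q\ne0\}$. By cylindrical decomposition [20], these components are described by the signs of boundedly many polynomials of bounded degree. By Remark 3, monomial features satisfy Eq.(1). ■

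### C. Fixed-Size approach

*Proof of Theorem 3:* If $\kappa$ is algebraic, then the condition $f(x)>0$ in Eq.(2) is semi-algebraic jointly in $x$ and the parameters. Quantifier elimination turns it into a fixed Boolean combination of polynomial inequalities, so monomial features suffice.

Conversely, let $\mathcal K_2$ be $(r,t)$-representable. Put $I=(-\frac12,\frac12)$. For $(x,y)\in I\times\mathbb R$ and small $\varepsilon>0$, define

$$P_\varepsilon(x,y)=\big(x,\sqrt{1+\varepsilon y-x^2},0,\dots,0\big).$$

If $\mathbf e$ is the first unit vector, then $\|P_\varepsilon-v\mathbf e\|^2=1+\varepsilon y-2vx+v^2$. Let $\lambda=\sigma^{-2}$ and $\beta=\lambda|\kappa'(\lambda)|$. For real $m,c$, for $\delta>0$ and for $|v|<1$, the detector

$$f_\varepsilon(P)=\kappa\big(\lambda\|P-\tfrac{\varepsilon m}{2}\mathbf e\|^2\big)+\varepsilon\beta\delta\,\kappa\big(\lambda\|P-v\mathbf e\|^2\big)-\kappa\big(\lambda(1+\varepsilon c)\big)$$

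belongs to $\mathcal K_2$. A first-order expansion gives

$$\lim_{\varepsilon\to0}\frac{f_\varepsilon(P_\varepsilon(x,y))}{\varepsilon\beta}=mx+c+\delta\,\kappa(ax+b)-y,\tag{11}$$

where $a=-2\lambda v$ and $b=\lambda(1+v^2)$.

The family of limits in Eq.(11) is frame-closed. It is also $(r,t)$-representable. Indeed, on a finite set only finitely many of its members matter, and one small $\varepsilon$ reproduces all their nonzero signs.

The map $(\lambda,v)\mapsto(a,b)$ has Jacobian $2\lambda(1-v^2)\ne0$, so $(a,b)$ ranges over an open set. Also $ax+b>0$ on $\bar I$. Proposition 1 with $J=(0,\infty)$ shows that $\kappa$ is algebraic.

For $\kappa(u)=e^{-u}$, a change of $b$ can be absorbed in $\delta$. A single value of $\lambda$ therefore gives an open set of pairs $(a,b)$. Since $e^{-u}$ is not algebraic, the last claim follows. ■

## V. One-class case

By Theorem 1 the walls are algebraic. It remains to show that a single hyperplane cannot use only a part of an algebraic hypersurface, unless that hypersurface is a line in the plane.

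Throughout this section $\mathcal F$ is affine-invariant and $(r,1)$-representable, $f\in\mathcal F$, and $q$ is an irreducible real polynomial. Call a real zero of $q$ *clean* if $\nabla q\ne0$ there and if, in some neighbourhood, $f$ vanishes only on $\{q=0\}$. Near a clean point, $f$ has a definite sign on each side of $\{q=0\}$. The point is *odd* if the two signs differ and *even* otherwise. Both properties persist at nearby zeros of $q$.

### A. Three or more dimensions

*Lemma 6:* If $d\ge3$, then $q$ cannot have both an odd and an even point.

*Proof:* First, every affine plane $\Pi$ carries a nonzero polynomial $p$ with $pf\ge0$ on $\Pi$. This is trivial unless $f$ takes both signs on $\Pi$. By affine invariance we may assume that $\Pi$ is a coordinate plane inside the fibre $x=0$; here we use $d\ge3$. Apply Corollary 1 to finite sets exhausting the rational points of $\Pi$. For large sets, the single test gives, up to sign, a nonzero polynomial on $\Pi$ of degree at most $D(r,d-1)$ with the required signs on the set. Normalize these polynomials and pass to a convergent subsequence.

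Suppose now that $q$ has an odd and an even point. The planes which meet $\{q=0\}$ transversally near both form a nonempty open set. By Remark 1 and Lemma 5, it contains a plane $\Pi$ on which $q$ is irreducible. On $\Pi$ write $p=q^kp'$ with $p'$ coprime to $q$. Then $p'$ has only finitely many zeros on the curve $\{q=0\}$. The odd points force $k$ to be odd, and the even points force it to be even. ■

### B. The plane

A fibre of the plane is one-dimensional, so one fibre gives no obstruction. We use many fibres at once and count Galois conjugates.

*Lemma 7:* If $d=2$ and $\deg q\ge2$, then $q$ cannot have both an odd and an even point.

*Proof:* Suppose it has both. The tangents of an arc of $\{q=0\}$ cannot all pass through one point, since the arc is not straight. We can therefore move the two points so that the line joining them is transversal to the curve at both. Make this line vertical. The curve then has two branches $y=h_1(u)$ and $y=h_2(u)$ over an interval $J$, the first consisting of odd points and the second of even points.

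*An array of polynomials.* Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of $q$. It is countable, so some $\tau\in J$ is transcendental over it. Let $R\subset\mathbb K$ be the finite set of values of $u$ at which the leading coefficient or the discriminant of $q(u,\cdot)$ vanishes.

For a large $n$, choose small rationals $x_1,\dots,x_n$ and $b_1,\dots,b_n$ with distinct sums $x_i+b_j$. If they are small enough, then $u_{ij}=\tau+x_i+b_j$ lies in $J$ and the sets $R-x_i-b_j$ are pairwise disjoint.

Apply Corollary 1 to the detectors $f(x+\tau+b_j,y)$ on $\{x_1,\dots,x_n\}\times Y$, where the finite sets $Y$ increase to $\mathbb Q$. For large $Y$, after changing the signs of some $L_j$, we obtain nonzero polynomials $L_j\circ z_i$ of degree at most $D=D(r,1)$ with $(L_j\circ z_i)(y)\,f(u_{ij},y)\ge0$ on $Y$. Normalize each of them and pass to a subsequence. The limits are nonzero polynomials $p_{ij}$ with $p_{ij}(y)f(u_{ij},y)\ge0$ for all real $y$. Consequently,

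$$p_{ij}\text{ has odd order at }h_1(u_{ij})\text{ and even order at }h_2(u_{ij}).\tag{12}$$

Let $\mathcal V_0\subseteq\mathbb P^D(\mathbb C)^{n\times n}$ consist of all arrays $([L_j\circ z_i])$ with nonzero entries, where the coefficients of $z_i$ and $L_j$ are now complex. This set is constructible and invariant under field automorphisms of $\mathbb C$. Its Euclidean closure $\mathcal V$ equals its Zariski closure, so $\mathcal V$ is invariant too. It contains $([p_{ij}])$.

The *pattern* of a point of $\mathcal V$ lists, for each $(i,j)$, the order of its $(i,j)$ entry at each complex root of $q(u_{ij},\cdot)$. We count the patterns in two ways.

*Lower bound.* By Remark 1, $q(u_{ij},\cdot)$ is irreducible over $\mathbb K(\tau)$. Let $F_{ij}$ be its splitting field. Over the affine $\tau$-line, $F_{ij}$ can ramify only at $R-x_i-b_j$, and the compositum of the other splitting fields is unramified there. Their intersection is thus unramified over the whole affine line. By the Riemann–Hurwitz formula it equals $\mathbb K(\tau)$.

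The Galois group of the compositum of all the $F_{ij}$ is therefore the direct product of the $n^2$ individual groups, and its elements extend to automorphisms of $\mathbb C$. Each factor acts transitively on its own roots. By Eq.(12), the orders of $p_{ij}$ at these roots are not all equal. Hence the conjugates of $([p_{ij}])$ have at least $2^{n^2}$ different patterns.

*Upper bound.* Choose one point of $\mathcal V$ for each pattern. Around each root $\zeta$ of each $q(u_{ij},\cdot)$, take a closed disc in which the $(i,j)$ entries of the chosen points have no zero other than $\zeta$. By Rouché's theorem, each pattern equals the list of the numbers of zeros in these discs for some point of $\mathcal V_0$.

The points of $\mathcal V_0$ are described by $O(n)$ real parameters. By quantifier elimination, the list is determined by the signs of $O(n^2)$ polynomials of bounded degree in these parameters. Here the constants depend only on $r$ and $\deg q$. Now $M$ polynomials of bounded degree in $k\le M$ variables have at most $O(M/k)^k$ sign patterns [23], [24]. So there are at most $n^{O(n)}$ patterns, a contradiction for large $n$. ■

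### C. Proof of Theorem 2

*Necessity.* By Theorem 1 each wall of $f$ lies in the zero set of an irreducible polynomial of bounded degree. Let $q_1,\dots,q_k$ be these polynomials, listed without proportional repeats, so that $k\le N$. For $d=2$ omit the linear ones. Put $p=q_1\cdots q_k$.

Enlarge $E_f$ to a set $E$ by adding:

- the singular zeros of each $q_i$;
- the common zeros of any two of the $q_i$;
- the sets $M\cap\{q_i=0\}$, for every component $M$ of $\{f=0\}\setminus E_f$ not contained in $\{q_i=0\}$.

The set $E$ is closed and has zero $(d-1)$-dimensional measure. Outside $E$ the zero set of $pf$ is a hypersurface, and every zero of every $q_i$ is clean. Each $q_i$ has an odd point on its wall. By Lemmas 6 and 7, all its clean points are odd.

It follows that outside $E$ the function $pf$ changes sign only across straight walls in the plane. For $d\ge3$, Remark 2 shows that $pf\ge0$ after replacing $p$ by $-p$ if necessary. For $d=2$, apply Remark 2 to each cell of the arrangement of the at most $N$ lines which carry straight walls.

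*Sufficiency.* For $d\ge3$, the monomials of degree at most $\Delta$ suffice by Remark 3.

For $d=2$, let $a_1<\dots<a_M$ be the abscissas of the vertices and of the vertical lines of the arrangement, so that $M\le\Delta^2$. They cut the plane into open slabs numbered $0,\dots,M$. Inside slab $j$ the lines do not meet. Multiplying $\pm p$ by the equations of a suitable subset of them gives a nonzero polynomial $p_j$ of degree at most $2\Delta$ with $p_jf\ge0$ on that slab. Consider

$$F(x,y)=\sum_{j=0}^Mp_j(x,y)\exp\Big(\Lambda\sum_{i\le j}(x-a_i)\Big).\tag{13}$$

On slab $j$ the $j$-th exponent is strictly the largest. By Remark 3 we may assume that the data avoid the slab boundaries and the zeros of all the $p_j$. For large $\Lambda$, the function $F$ then has the sign of $f$ at every data point where $f\ne0$. One $\Lambda$ works for all the finitely many detectors that matter. Finally, $F$ is linear in the features $x^iy^le^{\Lambda jx}$ with $i+l\le2\Delta$ and $j\le\Delta^2$, whose number depends only on $\Delta$. ■

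## VI. Examples and explanations

Table I lists some consequences for familiar acceptance regions.

**TABLE I.** Hyperplanes needed with the best feature map of bounded dimension

| Acceptance regions | Input space | Hyperplanes |
|---|---|---|
| Polygons with a bounded number of sides | $\mathbb R^2$ | one |
| Unions of two ellipses | $\mathbb R^2$ | two |
| Unions of two half-spaces | $\mathbb R^3$ | two |
| Log-sum-exp score of two linear classes | $\mathbb R^2$ | no finite number |
| Gaussian machines with two support vectors | $\mathbb R^2$ | no finite number |

The first row follows from Eq.(13), and the last row is Theorem 3.

In the second and third rows, two hyperplanes clearly suffice. To see that one does not, apply Theorem 2 to the affine images of two crossing discs, or of two crossing half-spaces. One part of the first boundary is visible, and another part is hidden inside the second region. The polynomial $p$ would need odd order along the visible part and even order along the hidden part. This is impossible, since both parts lie on the same irreducible hypersurface. Thus the advantage of several hyperplanes illustrated in [1] cannot be removed by any feature map of bounded dimension, already for two elliptical classes in the plane.

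The fourth row is the energy score of [25] with linear class scores. The family contains the affine images of $e^x+e^y-1$, whose wall is $y=\log(1-e^x)$. This function tends to zero exponentially as $x\to-\infty$, so it is not algebraic, and Theorem 1 applies.

*Remark 4:* The last two rows exclude more than hyperplanes. Suppose that points and detectors are embedded arbitrarily in spaces of bounded dimension, and that a semi-algebraic relation of bounded complexity makes the decision. A ReLU network of bounded size, reading both embeddings, is an example. Such a relation is a Boolean combination of boundedly many polynomial tests, which are linear in the monomials of the point's embedding. It therefore has the form of Eq.(1). So the incidence graphs of these two families, although defined by a fixed formula with $\exp$, do not form a semi-algebraic graph family in the sense of [13].

## VII. Conclusion and future work

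We characterized the tame affine-invariant families of detectors which have a feature space of bounded dimension. With finitely many hyperplanes and an arbitrary rule, they are the piecewise algebraic ones. With one hyperplane they are the polynomial ones, up to a polygonal sign change in the plane. Among decreasing analytic radial kernels, exactly the algebraic ones admit a fixed-size representation.

The results concern exact decisions, so they do not conflict with the accuracy of kernel approximations at a fixed margin. The datasets produced by the Ramsey argument are very large, and the true growth of the feature dimension with the sample size remains to be determined. It is also open whether a similar characterization holds for every analytic family, with no invariance assumption.
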